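\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Jinc}{J^{\mathrm{inc}}}
\newcommand{\zinc}{z^{\mathrm{inc}}}
\newcommand{\Price}{\textnormal{\textsc{Price}}}
\newcommand{\Learn}{\textnormal{\textsc{Learn}}}
\newcommand{\Refine}{\textnormal{\textsc{Refine}}}
\newcommand{\Exchange}{\textnormal{\textsc{Exchange}}}
\newcommand{\TestList}{\textnormal{\textsc{TestList}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Exact Generalized Assignment in Polynomially Many Rounds via Distributed Price-and-Sieve}
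\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ agents that must solve a Generalized Assignment Problem with $M$ tasks over a time-varying, $L$-strongly connected digraph. As in branch-and-price, each agent uses its capacity constraint only by solving local pricing problems. Distributed branch-and-price reaches an optimum in finite time, but this time can be exponential. We propose a deterministic algorithm that finds an exact optimum, or detects infeasibility, within $(2M+3)(N-1)L$ communication rounds, for arbitrary real data and without knowledge of $L$. The number of pricing problems and the message size are polynomial, and the exponential part of the work is purely local. The number of rounds remains polynomial with two columns per message and one pricing problem per round. We then prove that every algorithm that solves polynomially many pricing problems needs $\Omega(NML/\log(NM))$ rounds, unless $M$ is logarithmic in $N$, and that every deterministic one needs nearly $M^2$ pricing problems.
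\end{abstract}

\section{Introduction}
In the \emph{Generalized Assignment Problem} (GAP), tasks are divided among agents of limited capacity so as to maximize the total reward. The problem arises in routing, scheduling and multi-robot coordination~\cite{oncan,luo}, and it is strongly NP-hard. A standard exact method is branch-and-price~\cite{savelsbergh,barnhart}. It suits networks because the capacity constraint of an agent enters only through a local \emph{pricing problem}. We ask how many communication rounds, and how many pricing problems, an exact method of this kind needs.

\subsection{Related Work}
When the linear relaxation is integral, assignment problems can be solved by distributed simplex and Hungarian methods~\cite{burger,chopra}. For more general models, auction schemes give approximate solutions~\cite{choi,luo}. The decomposition methods in~\cite{falsone,camisa} handle constraint-coupled mixed-integer programs by tightening the coupling constraints, and they return suboptimal points. The cutting-plane scheme in~\cite{dicut} converges in finite time, with agents that exchange explicit constraints.

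The closest work is that of Testa and Notarstefano~\cite{tn}. Their Theorem~III.1 states that, for a feasible GAP on an $L$-strongly connected digraph, a distributed branch-and-price algorithm reaches agreement on an optimum in finitely many rounds. In each round an agent solves one pricing problem and sends $N+M$ columns. The halting test uses $L$. The analysis bounds the branching tree by a quantity exponential in $NM$ and gives no bound on the time spent at a node.

As for oracle models, Klein and Young~\cite{klein} count the pricing problems that Dantzig--Wolfe methods need for fractional packing. For exact allocation with arbitrary valuations, exponential communication is necessary~\cite{nisansegal}. Links between allocation and query learning are developed in~\cite{blum,lahaie}. In particular, Lahaie and Parkes~\cite{lahaie} run one learner per agent and obtain polynomial query bounds, but their queries put nonlinear prices on bundles, whereas a pricing problem is linear. Messana et al.~\cite{messana} approach GAPs with unknown knapsack constraints by learning surrogate inequalities from membership queries. In that model exponentially many queries are needed in the worst case.

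We use three known ideas. The first is the algorithm of Maass and Tur\'an~\cite{maass} for learning a halfspace from counterexamples. The second is to check the validity of an inequality by linear optimization, as is done for Fenchel cuts~\cite{boyd}. The third is the use of $\varepsilon$-nets~\cite{hw,behw} to limit the number of iterations, in the spirit of Clarkson's sampling algorithm~\cite{clarkson} and of protocols that exchange examples~\cite{kane}.

\subsection{Contributions}
We propose an exact algorithm, called \emph{Distributed Price-and-Sieve}, which builds no branching tree. The agents test a short, common list of candidate assignments. Each agent uses pricing to find one valid inequality that explains all of its rejections. The list is chosen so that these inequalities and the new incumbent eliminate most of the remaining candidates, whatever the outcome of the tests.

The finite-time guarantee of~\cite{tn} is thereby replaced with a bound of $O(NML)$ rounds, and neither feasibility nor knowledge of $L$ is required. We show that this bound is optimal up to a logarithmic factor among all algorithms that solve polynomially many pricing problems. For a team of fixed size, the number of pricing problems is also optimal up to logarithmic factors among deterministic algorithms. By contrast, branch-and-price can take exponentially many rounds, whichever variables it branches on. To our knowledge, no polynomial bound on the number of linear pricing problems was previously available for the exact GAP, even with a central coordinator.

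The gain concerns communication and pricing. Between exchanges our agents perform an exponential local computation, so a single round can be much more expensive than in~\cite{tn}. A randomized variant needs $3^M\mathrm{poly}(N,M)$ expected operations per agent in total. All results are worst-case guarantees, and we report no experiments.

Section~\ref{sec:setup} describes the setup and the tools. Section~\ref{sec:alg} presents the algorithm and the main theorem, and Section~\ref{sec:lower} gives the lower bounds. The proofs are in the appendices.

\paragraph*{Notation}
The all-ones vector of $\real^r$ is $1_r$, and $e_i$ is the $i$-th unit vector. We write $\log$ for the base-$2$ logarithm and $\dist$ for the Hamming distance. A \emph{bundle} is a vector of $\{0,1\}^M$, identified with a set of tasks. Throughout, $N,M\ge2$ and $d=M+1$.

\section{Distributed Setup and Preliminaries}\label{sec:setup}
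This section fixes the problem and the model of computation, and then recalls two results from learning theory.

\subsection{Distributed Problem Setup}
Agent $i$ has a reward vector $c_i\in\real^M$ and a nonempty set of admissible bundles
\[
P_i=\{v\in\{0,1\}^M\mid D_iv\le g_i\},
\]
where $D_i$ is a row of real weights and $g_i$ is a real capacity. The GAP is
\begin{align}\label{eq:gap}
\begin{split}
\max_{z_1,\dots,z_N}\;&\sum_{i=1}^N c_i^\top z_i\\
\text{subj. to }\;&\sum_{i=1}^N z_i=1_M,\quad z_i\in P_i,\; i=1,\dots,N.
\end{split}
\end{align}
An \emph{assignment} is a tuple $z=(z_1,\dots,z_N)$ of bundles, admissible or not, with sum $1_M$. The set $Z$ of assignments has $N^M$ elements.

The agents communicate over digraphs with edge sets $\mathcal{E}^t$, $t=1,2,\dots$ In round $t$, every agent computes, sends one message along its outgoing edges in $\mathcal{E}^t$, and finally updates its candidate solution with the messages it has received. The connectivity requirement is that of~\cite{tn}.

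\begin{assumption}[Graph Connectivity]\label{ass:conn}
There is an integer $L\ge1$ such that, for every $t$, the digraph on $\{1,\dots,N\}$ with edge set $\mathcal{E}^t\cup\dots\cup\mathcal{E}^{t+L-1}$ is strongly connected.\hfill$\square$
\end{assumption}

\subsection{Pricing-Based Algorithms}
For $u\in\real^M$, a \emph{pricing call} $\Price_i(u)$ returns a maximizer $v$ of $u^\top v$ over $P_i$. This is the usual pricing problem with task prices $\pi=c_i-u$. The associated \emph{column} is $[c_i^\top v\;\;v^\top\;\;e_i^\top]^\top$.

An algorithm is \emph{pricing-based} if agent $i$ knows $i$, $N$, $M$ and $c_i$, and accesses $P_i$ only through pricing calls, made in the computation step of a round. Our upper bounds hold however ties are broken. In the lower bounds, ties are broken lexicographically and a call may also fix some entries of $v$, as happens after branching. The algorithm of~\cite{tn} belongs to this class.

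\begin{remark}
If the agents can read and publish $(c_i,D_i,g_i)$, they can flood the instance in $(N-1)L$ rounds and solve it separately. No decomposition method is then needed, and our lower bounds do not apply. A pricing-based algorithm also works when $P_i$ is available only through a local solver.\hfill$\square$
\end{remark}

\subsection{Threshold Sets and Nets}
For $a=(a_0,\dots,a_M)\in\real^d$, define the \emph{threshold set}
\[
H(a)=\Big\{v\in\{0,1\}^M \;\Big|\; a_0+\sum_{m=1}^M a_mv_m\ge0\Big\}.
\]
Each $P_i$ is a threshold set. A \emph{history} $E$ is a finite sequence of bundles, each labeled $+$ or $-$. Let $\Learn$ be a rule that maps histories to $\real^d$. A \emph{counterexample} for a set $P$ at $E$ is a bundle that lies in exactly one of $P$ and $H(\Learn(E))$, labeled $+$ if it lies in $P$ and $-$ otherwise.

\begin{lemma}[Maass and Tur\'an~\cite{maass}]\label{lem:learn}
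There are a deterministic, polynomial-time rule $\Learn$ and an integer $\Gamma=O(M^2\log M)$ with the following property. For every threshold set $P$, a history built from the empty one by repeatedly appending counterexamples for $P$ has length at most $\Gamma$.\hfill$\square$
\end{lemma}

Appendix~\ref{app:learn} recalls why $\Gamma$ does not depend on the size of the weights. Next, for a family $\WW$ of sets, let $\Pi(n)$ be the largest number of distinct intersections of its members with a set of at most $n$ points. Halfspaces of $\real^M$ have VC dimension $d$. Hence Sauer's lemma gives $\Pi(n)\le(\mathrm{e}n/d)^d$ for threshold sets when $n\ge d$~\cite{behw}.

\begin{lemma}[$\varepsilon$-net theorem~\cite{hw,behw}]\label{lem:epsnet}
Let $\mu$ be a probability distribution on a finite set and let $\WW$ be a family of its subsets. Draw $s\ge8/\varepsilon$ independent points from $\mu$. The probability that some $W\in\WW$ with $\mu(W)>\varepsilon$ contains none of them is at most $2\,\Pi(2s)\,2^{-\varepsilon s/2}$.\hfill$\square$
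\end{lemma}

\section{Distributed Price-and-Sieve Method}\label{sec:alg}
The algorithm has two integer parameters, a reduction factor $K\ge2$ and a batch size $b\ge1$. Set
\begin{equation}\label{eq:par}
R=1+\Big\lfloor \frac{M\log N}{\log K}\Big\rfloor,\qquad
s=20KNd\,\lceil\log(NK)\rceil .
\end{equation}
Each agent keeps a copy of an incumbent $\zinc$ with value $\Jinc$, of a history $E_j$ for every agent $j$, and of a set $S\subseteq Z$ of \emph{surviving} assignments. The set $S$ is stored through the inequalities that define it. The execution is divided into \emph{phases}, and all copies agree at the end of each phase.

At the start, agent $i$ finds a basis of $\spn P_i$ made of admissible bundles and publishes the corresponding columns. This takes $2M$ pricing calls (Lemma~\ref{lem:span}). From these columns everyone computes the orthogonal projection $\bar c_i$ of $c_i$ onto $\spn P_i$. The function $J(z)=\sum_i\bar c_i^\top z_i$ is then known to all, and it equals the objective of~\eqref{eq:gap} on feasible assignments. Each phase uses three routines.

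\emph{1) $\TestList(S)$.} Let $\WW$ be the family of all sets
\begin{equation}\label{eq:ranges}
\{z\in Z\mid z_j\in H(a^j)\text{ for all } j,\;\; J(z)>\tau\},
\end{equation}
with $a^1,\dots,a^N\in\real^d$ and $\tau\in\real\cup\{-\infty\}$. A list of $s$ elements of $S$, possibly with repetitions, is a \emph{net} if it meets every $W\in\WW$ with $|W\cap S|>|S|/K$. Nets exist by Lemma~\ref{lem:net}. The routine returns the lexicographically first one, so all agents obtain the same list $\TT$ without communicating.

\emph{2) $\Refine_i(\TT)$.} For each $z\in\TT$, agent $i$ calls $\Price_i(2z_i-1_M)$. The answer is $z_i$ exactly when $z_i\in P_i$, since $z_i$ is the only maximizer over $\{0,1\}^M$. The agent then repeats the following step, each time with $a=\Learn(E_i)$.
\begin{itemize}
\item If $z_i\in H(a)\setminus P_i$ for some $z\in\TT$, it appends the first such $(z_i,-)$ to $E_i$.
\item Otherwise it computes $v=\Price_i(-(a_1,\dots,a_M))$. If $v\notin H(a)$, it appends $(v,+)$ to $E_i$. If $v\in H(a)$, the routine ends.
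\end{itemize}
Each new entry of $E_i$ is described by a \emph{record}, which is either a column or a position in $\TT$. The initial columns are records too. Records are tagged, and ordered, by the index of their author and a serial number.

\emph{3) $\Exchange$.} This routine delivers all new records to all agents by a sequence of \emph{floods}, numbered consecutively over the whole execution. Agent $i$ enters flood $f$ with a triple $(f,A,I)$, where $A=\{i\}$ and $I$ consists of its own $b$ smallest undelivered records. Here ``the $b$ smallest'' means all of them if there are fewer. On receiving a triple $(f,A',I')$ with the same $f$, it replaces $A$ by $A\cup A'$ and $I$ by the $b$ smallest records of $I\cup I'$. It \emph{completes} the flood when $A=\{1,\dots,N\}$, and then regards $I$ as delivered. If $|I|=b$ it enters the next flood, and otherwise the routine ends. In every round, an agent transmits its current triple and its last completed one.

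Algorithm~\ref{alg:main} lists the steps of agent $i$.

\begin{algorithm}[t]
\caption{Distributed Price-and-Sieve Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Initialization:}
\State Find a basis of $\spn P_i$ within $P_i$
\State $\Exchange$ the associated columns and compute $J$
\State $S=Z$, $\Jinc=-\infty$, $E_j$ empty for all $j$
\Statex \textbf{Evolution:}
\While{$S\neq\emptyset$}
\State $\TT=\TestList(S)$
\State Extend $E_i$ by $\Refine_i(\TT)$
\State $\Exchange$ the new records and update all $E_j$
\State $C=\{z\in S\mid z_j\in H(\Learn(E_j))\text{ for all }j\}$
\If{$\TT\cap C\ne\emptyset$}
\State $\zinc=$ first maximizer of $J$ in $\TT\cap C$
\State $\Jinc=J(\zinc)$
\EndIf
\State $S=\{z\in C\mid J(z)>\Jinc\}$
\EndWhile
\State Output $(\zinc,\Jinc)$, or ``infeasible'' if $\Jinc=-\infty$
\end{algorithmic}
\end{algorithm}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
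Let Assumption~\ref{ass:conn} hold, and let $R$ and $s$ be as in~\eqref{eq:par}. Algorithm~\ref{alg:main} has the following properties.
\begin{itemize}
\item[i)] All agents produce the same output within
\[
\overline T=(N-1)L\Big(R+1+\Big\lfloor\frac{N(M+\Gamma)}{b}\Big\rfloor\Big)
\]
rounds. If~\eqref{eq:gap} is feasible, the output is an optimal solution and its value. Otherwise it is ``infeasible''.
\item[ii)] Each agent makes at most $2M+\Gamma+R(s+1)$ pricing calls.
\item[iii)] Each message contains at most $2b$ records, two $N$-bit vectors and two counters.\hfill$\square$
\end{itemize}
\end{theorem}

Two choices of the parameters are of particular interest. The first aims at few rounds. The second respects the limits on messages and pricing of~\cite{tn}.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass:conn} hold.
\begin{itemize}
\item[a)] If $b=\lceil N(M+\Gamma)/R\rceil$, then $\overline T\le(2R+1)(N-1)L$. For $K=N$ this gives
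\[
\overline T\le(2M+3)(N-1)L,
\]
with $O(NM\log M)$ records per message and $O(M^2(N^2\log N+\log M))$ calls per agent.
\item[b)] If each agent may make only one pricing call per round, the bound $\overline T$ increases by at most $2M+R(s+1)+N\Gamma$. For $K=2$ and $b=\lfloor(N+M)/2\rfloor$, messages have at most $N+M$ records and the number of rounds is
\[
O\big(NM(M+L\min\{N,M\})\log^2(NM)\big).
\]
For fixed $N$ it is $O(M(M+L)\log M)$, and each agent makes $O(M^2\log M)$ calls.\hfill$\square$
\end{itemize}
\end{corollary}

The proofs are in Appendix~\ref{app:main}. We add three comments. First, the bounds do not depend on the rewards, weights or capacities, and they are polynomial even for $b=1$. Second, the agents use neither $L$ nor the time $t$, and each agent knows when its output is final. After that it only repeats its last triple. If $L$ is known, it can fall silent $(N-1)L$ rounds later. Third, memory polynomial in $N$, $M$ and $K$ suffices, counting a real number as one word. Indeed, $\TestList$ and the test $S\ne\emptyset$ can be carried out by enumeration, since in~\eqref{eq:ranges} one may take integer vectors with entries bounded by $d!$ (Appendix~\ref{app:learn}) and $\tau\in J(Z)\cup\{-\infty\}$.

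Such an enumeration is slow. Superpolynomial local work is unavoidable unless $\mathrm{P}=\mathrm{NP}$, because the GAP remains NP-hard for small integer weights, where pricing is easy. Randomization reduces the work to a single exponential in $M$, at the cost of exponential memory.

\begin{proposition}\label{prop:random}
Suppose that the agents share a source of randomness, and let $\TestList(S)$ return $s$ independent uniform elements of $S$. Then the output is always correct, and the bounds of Theorem~\ref{thm:main} hold in expectation with $2R$ in place of $R$. Apart from relaying and pricing, each agent needs $3^M\mathrm{poly}(N,M,K)$ arithmetic operations in expectation.\hfill$\square$
\end{proposition}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only the cardinality of $Z$. It therefore covers any commonly known nonempty set $Z$ of $N$-tuples of bundles, with $\log|Z|$ in place of $M\log N$. This includes optional tasks and tasks that require several robots. Moreover, the histories can be kept when $Z$ or the rewards change. Over any sequence of problems with the same sets $P_i$, the terms involving $\Gamma$ are paid only once.\hfill$\square$
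\end{remark}

\section{Lower Bounds}\label{sec:lower}
We now show that the above bounds cannot be improved by much. The next theorem places no limit on message size, memory or local computation. Its instances are feasible and have nonnegative data.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $L\ge1$.
\begin{itemize}
\item[i)] Let $Q\ge1$, $k=\lceil\log(8Q)\rceil$ and $r=\lfloor M/(2k)\rfloor$, and suppose $r\ge2$. There is a graph sequence satisfying Assumption~\ref{ass:conn} with the following property. For every randomized pricing-based algorithm with at most $Q$ calls per agent, there is an instance on which the candidate of agent $1$ after
\[
(r-1)\lfloor N/2\rfloor L
\]
rounds is feasible with probability at most $3/8$.
\item[ii)] On any graph sequence, every deterministic pricing-based algorithm that solves all feasible instances makes
\[
\Omega\Big(\frac{M^2}{\log M\,\log\log M}\Big)
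\]
calls at some agent on some instance.\hfill$\square$
\end{itemize}
\end{theorem}

If $Q$ is polynomial in $NM$ and $M\ge4k$, part~i) gives $\Omega(NML/\log(NM))$ rounds. Corollary~\ref{cor:main}a) with $K=NM$ is within a factor $O(\log N)$ of this. In particular, for fixed $N$, the optimal number of rounds with polynomially many calls is $\Theta(ML/\log M)$. Part~ii) shows that, for fixed $N$, the $O(M^2\log M)$ calls of Corollary~\ref{cor:main}b) are nearly optimal.

Finally, a sharper analysis of branch-and-price could not give a polynomial bound. Exponential branching trees are a familiar phenomenon, see, e.g.,~\cite{dey}. We include a short argument for the GAP, based on an integrality gap example from~\cite{feige}.

\begin{proposition}\label{prop:bp}
For each $r\ge1$ there is a feasible GAP with $M=3r$ and $N=2r+1$ on which every branch-and-price tree that branches on the entries of $z$ has at least $(3/2)^r$ leaves. Here a node is closed only if its Dantzig--Wolfe relaxation is infeasible, has an integral optimum, or has value at most that of the incumbent.\hfill$\square$
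\end{proposition}

The algorithm of~\cite{tn} processes at most one node per round, so it takes at least $(3/2)^{M/3}$ rounds to halt on these instances. Both results of this section are proved in Appendix~\ref{app:lower}.

\section{Conclusion}
We have shown that a network can solve the GAP exactly with polynomially many pricing problems and $O(NML)$ communication rounds, and that this number of rounds is nearly optimal for pricing-based methods. A factor $O(\log N)$ in the rounds remains open, as does the optimal dependence of the number of calls on $N$. It would also be interesting to treat agents with several capacity constraints, whose admissible sets are no longer threshold sets.

\appendices
\section{Learning Threshold Sets}\label{app:learn}
We recall the volume argument behind Lemma~\ref{lem:learn}. Let $P$ be a threshold set and write $\hat v=(1,v)$. Consider the polyhedron of all $a$ with $a^\top\hat v\ge1$ for $v\in P$ and $a^\top\hat v\le-1$ for the other bundles. It is nonempty, because a defining inequality of $P$ can be shifted slightly and rescaled. It has a vertex $a^\star$, because the vectors $\hat v$ span $\real^d$. By Cramer's rule, $a^\star$ is an integer vector with entries bounded by $d!$, divided by a positive integer. Every $a$ with $\|a-a^\star\|_\infty\le1/(2d)$ satisfies $H(a)=P$.

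Start from the box $[-d!-1,d!+1]^d$, intersect it with $\{a\mid\pm a^\top\hat v\ge0\}$ for each entry $(v,\pm)$ of the history, and output the centroid. For a counterexample, the centroid is not interior to the new halfspace. By Gr\"unbaum's inequality~\cite{grunbaum}, the volume is then multiplied by at most $1-1/\mathrm{e}$. A cube of side $1/d$ always remains, so there are at most $3d\ln(2d(d!+1))=O(M^2\log M)$ counterexamples. The polynomial-time rule of~\cite{maass} replaces the centroid by Vaidya's cutting-plane method. We use its efficiency only in the statements about memory and local work.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Preliminary Lemmas for the Proof of Theorem~\ref{thm:main}}
We give one lemma for the initialization and one for each routine.

\begin{lemma}\label{lem:span}
With $2M$ pricing calls, agent $i$ finds a basis $V\subseteq P_i$ of $\spn P_i$. The associated columns determine $\bar c_i$.
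\end{lemma}
\begin{IEEEproof}
Start with $V=U=\emptyset$. While $|V|+|U|<M$, choose $u\neq0$ orthogonal to $V\cup U$ and call $\Price_i(u)$ and $\Price_i(-u)$. If an answer $v$ has $u^\top v\ne0$, add one such $v$ to $V$. Otherwise $u$ is orthogonal to $P_i$, and we add it to $U$. Both sets stay linearly independent, and $V\subseteq P_i\subseteq U^\perp$. After $M$ steps, a dimension count gives $\spn V=U^\perp\supseteq P_i$. Finally, $\bar c_i$ is the only vector in $\spn V$ with $\bar c_i^\top v=c_i^\top v$ for all $v\in V$.
\end{IEEEproof}

\begin{lemma}\label{lem:net}
For every nonempty $S\subseteq Z$, a list of $s$ independent uniform elements of $S$ is a net with probability at least $1/2$.
\end{lemma}
\begin{IEEEproof}
On $2s$ assignments, each condition $z_j\in H(a^j)$ selects one of at most $(2\mathrm{e}s/d)^d$ subsets. The condition $J(z)>\tau$ selects one of at most $2s+1\le(2\mathrm{e}s/d)^d$ subsets. Hence the family~\eqref{eq:ranges} has $\Pi(2s)\le(2\mathrm{e}s/d)^{(N+1)d}$. Put $\lambda=\lceil\log(NK)\rceil\ge2$. Then
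\[
\log(2\mathrm{e}s/d)\le\log(40\mathrm{e})+\lambda+\log\lambda\le6\lambda ,
\]
and so $\log\Pi(2s)\le 9Nd\lambda$. Since $s/(2K)=10Nd\lambda$, Lemma~\ref{lem:epsnet} with $\varepsilon=1/K$ bounds the failure probability by $2^{1-Nd\lambda}\le1/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:refine}
Over the whole execution, at most $\Gamma$ entries are appended to $E_i$. Every run of $\Refine_i(\TT)$ ends, and then $H_i=H(\Learn(E_i))$ satisfies
\begin{equation}\label{eq:refine}
P_i\subseteq H_i,\qquad z_i\in H_i\Rightarrow z_i\in P_i\;\text{ for all } z\in\TT .
\end{equation}
A run that appends $q$ entries makes at most $s+q+1$ calls.
\end{lemma}
\begin{IEEEproof}
Every appended entry is a counterexample for $P_i$, so Lemma~\ref{lem:learn} gives the bound $\Gamma$ and termination. In the last step no $z\in\TT$ has $z_i\in H_i\setminus P_i$, which is the second property in~\eqref{eq:refine}. In that step, $v$ minimizes $a_0+\sum_m a_mv_m$ over $P_i$ and the minimum is nonnegative. This is the first property. After the $s$ initial calls, each call but the last appends an entry.
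\end{IEEEproof}

\begin{lemma}\label{lem:flood}
Let Assumption~\ref{ass:conn} hold. A run of $\Exchange$ with $n$ new records in total delivers them to all agents in $\lfloor n/b\rfloor+1$ floods. If all agents have entered flood $f$ when the messages of round $t+1$ are sent, then all complete it by the end of round $t+(N-1)L$.
\end{lemma}
\begin{IEEEproof}
In any triple $(f,A,I)$, all agents of $A$ have entered flood $f$, and $I$ consists of the $b$ smallest of their undelivered records. This holds on entry and is preserved by merging. All agents therefore complete a flood with the same set $I$ and take the same decision on whether to continue. The first claim follows.

No agent can complete flood $f+1$ before all have entered it. Thus, from round $t+1$ and until all have completed flood $f$, every agent transmits its triple for $f$ in every round. Fix $j$ and consider the agents whose triple for $f$ has $j\in A$. This set contains $j$ and never shrinks. Unless it is the whole network, some edge leaves it in any $L$ consecutive rounds, and so it grows. After $N-1$ such windows it contains all agents. This holds for every $j$, which proves the second claim.
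\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
By Lemmas~\ref{lem:span} and~\ref{lem:flood}, all agents compute the same function $J$. If their copies agree at the start of a phase, they compute the same list, receive the same records and make the same updates. By induction, the copies agree at the end of every phase.

We claim that the following statements hold initially and after each phase:
\begin{itemize}
\item[(A)] if $\Jinc>-\infty$, then $\zinc$ is feasible and has value $\Jinc$;
\item[(B)] $S$ contains every feasible $z$ with $J(z)>\Jinc$.
\end{itemize}
Both are clear initially. By the second property in~\eqref{eq:refine}, every element of $\TT\cap C$ is feasible, so (A) is preserved. A new incumbent is taken from $S$, so $\Jinc$ never decreases. By the first property in~\eqref{eq:refine}, every feasible element of $S$ lies in $C$. Hence (B) is preserved. When $S=\emptyset$, (A) and (B) show that the output is correct.

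Next we count the phases. Let $S$ and $S'$ be the surviving sets before and after a phase. Then $S'=S\cap W$, where $W$ is the set~\eqref{eq:ranges} given by the updated vectors $\Learn(E_j)$ and the updated value $\tau=\Jinc$. No $z\in\TT$ lies in $W$. Indeed, either $z\notin C$, or $z\in\TT\cap C$ and then $J(z)\le\Jinc$. Since $\TT$ is a net,
\begin{equation}\label{eq:shrink}
|S'|\le|S|/K .
\end{equation}
As $K^R>N^M=|Z|$, there are at most $R$ phases.

Including the initialization, there are at most $R+1$ runs of $\Exchange$. By Lemmas~\ref{lem:span} and~\ref{lem:refine}, they carry at most $N(M+\Gamma)$ records in total. So there are at most $R+1+\lfloor N(M+\Gamma)/b\rfloor$ floods. An agent that completes a flood in one round enters the next flood, if any, before sending in the following round. Lemma~\ref{lem:flood} now gives i). Adding the calls counted in Lemmas~\ref{lem:span} and~\ref{lem:refine} gives ii). A message consists of at most two triples, which gives iii).\hfill$\blacksquare$

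\subsection{Proof of Corollary~\ref{cor:main}}
Part a) follows by substitution, since $R=M+1$ for $K=N$. For b), an agent postpones its entry into each run of $\Exchange$ until it has made the calls that precede it. Meanwhile it keeps transmitting its last completed triple, so Lemma~\ref{lem:flood} still applies. The additional delay is at most $2M$ rounds in the initialization. In a phase where the agents together append $q$ entries, it is at most $s+1+q$. The sum is at most $2M+R(s+1)+N\Gamma$. For the stated parameters, $R=O(M\log N)$, $s=O(NM\log N)$ and $N(M+\Gamma)/b=O(M\min\{N,M\}\log M)$. The bounds follow.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:random}}
Statements (A) and (B) do not use the net property. By Lemma~\ref{lem:net}, each phase satisfies~\eqref{eq:shrink} with probability at least $1/2$, given the past. The expected number of phases is thus at most $2R$.

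It remains to sample from $S$. We use rounded dynamic programming, as in approximate counting of knapsack solutions~\cite{svv}. Let $\bar H_j$ be the intersection of the threshold sets used for agent $j$ in the past phases, stored as a table. Then $S$ consists of the $z\in Z$ with $z_j\in\bar H_j$ for all $j$ and $J(z)>\Jinc$. For a set $U$ of tasks, let $n_j(U,\tau)$ count the partitions of $U$ into bundles $z_1\in\bar H_1,\dots,z_j\in\bar H_j$ with $\sum_{l\le j}\bar c_l^\top z_l>\tau$. Set $\tilde n_0=n_0$. Let $\tilde n_j(U,\tau)$ be the sum
\begin{equation}\label{eq:dp}
\sum_{v\in\bar H_j,\;v\subseteq U}\tilde n_{j-1}(U\setminus v,\;\tau-\bar c_j^\top v),
\end{equation}
rounded up to a power of $1+1/N$ if it is not zero. By induction,
\[
n_j\le\tilde n_j\le(1+1/N)^jn_j\le \mathrm{e}N^M .
\]
Hence $\tilde n_j(U,\cdot)$ is a nonincreasing step function with $O(NM\log N)$ steps. Since $\sum_U2^{|U|}=3^M$, all these functions are obtained, by sorting breakpoints, in $3^M\mathrm{poly}(N,M)$ operations. Put $\tilde n=\tilde n_N(\{1,\dots,M\},\Jinc)$. Then $S$ is empty exactly when $\tilde n=0$.

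To draw a sample, start from $(j,U,\tau)=(N,\{1,\dots,M\},\Jinc)$. Choose $z_j=v$ with probability equal to the term of $v$ in~\eqref{eq:dp} divided by $\tilde n_j(U,\tau)$, and move to $(j-1,U\setminus v,\tau-\bar c_j^\top v)$. With the remaining probability, restart. The probabilities telescope, so one attempt produces each element of $S$ with probability $1/\tilde n$. It succeeds with probability $|S|/\tilde n\ge1/\mathrm{e}$, and the result is exactly uniform.\hfill$\blacksquare$

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Preliminary Lemma for the Proof of Theorem~\ref{thm:lower}}
Let $1\le n\le M/2$, and let $X\subseteq\{0,1\}^n$ be the nonempty set of binary solutions of a system of linear equations with integer coefficients. A \emph{list query} to a set $Y\subseteq X$ presents an ordered list of points of $X$. The answer is the first point of the list that lies in $Y$, or ``none''.

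\begin{lemma}\label{lem:embed}
To every pair of affine functions $\psi_1,\psi_2$ on $\real^n$ one can associate a GAP with $N$ agents, $M$ tasks, zero rewards and nonnegative data such that, with $Y_i=\{y\in X\mid\psi_i(y)\ge0\}$:
\begin{itemize}
\item the feasible assignments correspond to the points of $Y_1\cap Y_2$;
\item a pricing call of agent $i\in\{1,2\}$ can be simulated by one list query to $Y_i$;
\item $P_i=\{0\}$ for $i>2$.
\end{itemize}
The correspondence and the simulation do not depend on $\psi_1,\psi_2$.
\end{lemma}
\begin{IEEEproof}
Give the agents $i>2$ unit weights and zero capacity. Let $\iota(y)=(y,1_n-y,1_{M-2n})$. The set $\iota(X)$ is defined in $\{0,1\}^M$ by affine equations $f_1=\dots=f_p=0$ with integer coefficients, and we may take $f_p(x)=\sum_mx_m-(M-n)$. For a large integer $\theta$, the function $F=\sum_j\theta^jf_j$ vanishes on $\{0,1\}^M$ exactly at the points of $\iota(X)$, and all its linear coefficients are at least $1$.

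Scale $\psi_1,\psi_2$ by a positive factor so that their coefficients and their values on $\{0,1\}^n$ are less than $1$ in absolute value. Regard them as functions of the first $n$ entries of a bundle $x$, and set
\begin{align*}
P_1&=\{x\mid F(x)-\psi_1(x)\le0\},\\
P_2&=\{1_M-x\mid -F(x)-\psi_2(x)\le0\}.
\end{align*}
Both are knapsack sets with positive weights. If $F(x)\le-1$, then $x\in P_1$ and $1_M-x\notin P_2$. If $F(x)\ge1$, the opposite holds. If $x=\iota(y)$, the two memberships are equivalent to $y\in Y_1$ and $y\in Y_2$, respectively. This proves the first claim. The capacities are nonnegative, because $F(0)<0<F(1_M)$ and hence both sets contain $0$.

A pricing call, with or without fixed entries, returns the first admissible bundle in a list determined by the call. Admissibility is known in advance except for the bundles that correspond to points of $X$. One list query finds the first admissible bundle among those.
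\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}, Part i)}
The instance is a chain whose links are revealed alternately to two distant agents. Chains of this kind are used in lower bounds for distributed convex optimization~\cite{arjevani}. Here we realize one with two knapsack constraints.

Use a directed cycle whose edges are present only when $L$ divides $t$. Place agents $1$ and $2$ at distance at least $\lfloor N/2\rfloor$ in both directions. Divide time into \emph{epochs} of $\lfloor N/2\rfloor L$ rounds. The answers obtained by one of these agents during an epoch cannot affect the queries of the other in the same epoch.

Let $X=\{0,1\}^{rk}$ and write $y=(y_1,\dots,y_r)$, with blocks of $k$ bits. Draw $\sigma$ uniformly from $X$ and set
\[
\phi(y)=\sum_{j=1}^r(-1)^j(k+1)^{-j}\dist(y_j,\sigma_j).
\]
This function is affine on $X$. For $y\ne\sigma$, let $j(y)$ be the first block in which $y$ differs from $\sigma$. Since $k\sum_{l=1}^{r}(k+1)^{-l}<1$, the sign of $\phi(y)$ is $(-1)^{j(y)}$. Apply Lemma~\ref{lem:embed} with $\psi_1=\phi$ and $\psi_2=-\phi$. Then $Y_i$ excludes exactly the points $y\neq\sigma$ with $j(y)\equiv i\pmod2$, and $Y_1\cap Y_2=\{\sigma\}$.

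For $\ell\equiv i\pmod 2$, let $Y_i^\ell\supseteq Y_i$ exclude only those of these points with $j(y)\le\ell$. This set depends only on $\sigma_1,\dots,\sigma_\ell$. A point $y\in Y_i^\ell\setminus Y_i$ has $j(y)\ge\ell+2$, and therefore
\begin{equation}\label{eq:lucky}
y_{\ell+1}=\sigma_{\ell+1}.
\end{equation}
Consider an \emph{ideal} execution of epochs $\nu=1,\dots,r-1$, with the same random choices as the real one and again at most $Q$ queries per agent. In epoch $\nu$, the queries of agent $i\in\{1,2\}$ are answered with $Y_i^\ell$, where $\ell\in\{\nu-1,\nu\}$ has the parity of $i$. The two executions coincide unless some ideal answer satisfies~\eqref{eq:lucky}.

Fix the random choices of the algorithm. We claim that the ideal state of the whole network after epoch $\nu$ depends only on $\sigma_1,\dots,\sigma_\nu$. This is true for $\nu=0$. Suppose that it is true for $\nu-1$. The queries and answers of agent $i$ in epoch $\nu$ are determined by the state after epoch $\nu-1$ and by $Y_i^\ell$. They therefore depend only on $\sigma_1,\dots,\sigma_\ell$. Since $\ell\le\nu$, the claim follows.

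In particular, the event that the $q$-th query of agent $i$ falls in epoch $\nu$, and the answer in that case, are determined by $\sigma_1,\dots,\sigma_\ell$. Given this event, \eqref{eq:lucky} has probability at most $2^{-k}$. Summing over $\nu$, $q$ and $i$, the executions differ with probability at most $2Q\,2^{-k}$. After epoch $r-1$, the ideal candidate of agent $1$ is independent of $\sigma_r$, so it corresponds to $\sigma$ with probability at most $2^{-k}$. The real candidate is thus feasible with probability at most $(2Q+1)2^{-k}\le3/8$. This is an average over $\sigma$, so the bound holds for some fixed $\sigma$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}, Part ii)}
For large $M$, set
\[
\kappa=\lceil\log\log M\rceil,\;\; k=2^\kappa,\;\;
h=\Big\lfloor\frac{M}{8\kappa}\Big\rfloor,\;\;
B=\Big\lfloor\frac{M}{8k+4}\Big\rfloor .
\]
We show that agents $1$ and $2$ together need at least $Bh$ calls, which proves the claim.

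A point $y$ consists of bits $\xi_j$ and vectors $\eta_j\in\{0,1\}^{2k}$ for $j=1,\dots,B$, together with $2\kappa h$ further bits. The latter encode integers $u_1,\dots,u_h$, each as the difference of two $\kappa$-bit numbers, so that $u_\ell$ ranges over $\{-(k-1),\dots,k-1\}$. There are $B(2k+1)+2\kappa h\le M/2$ bits in all. Define $X$ by $\sum_j\xi_j=1$ and $1_{2k}^\top\eta_j=k\xi_j$ for all $j$. A point of $X$ thus selects one \emph{group} $j$ and a \emph{pattern} $\eta_j$ with exactly $k$ ones. With $u_{h+1}=0$, let
\[
\phi(y)=\sum_{\ell=1}^{h+1}(2k)^{-\ell}\Big(\sum_{j=1}^B\omega_{j\ell}^\top\eta_j-u_\ell\Big),
\]
where the vectors $\omega_{j\ell}\in\{0,\pm1\}^{2k}$ will be chosen by an adversary. For a point of group $j$, the $\ell$-th bracket is $\omega_{j\ell}^\top\eta_j-u_\ell$, an integer of absolute value at most $2k-1$. The sign of $\phi(y)$ is therefore that of the first nonzero bracket.

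The adversary keeps counters $\ell_j$, initially zero, and has fixed $\omega_{j\ell}$ for $\ell\le\ell_j$. A point of group $j$ is \emph{settled} if one of its first $\ell_j$ brackets is nonzero. The sign of $\phi$ at a settled point does not depend on later choices.

For a list query of agent $1$, the adversary returns the first point that is not settled with negative sign, or ``none'' if there is no such point. If the returned point is unsettled, with group $j$ and pattern $\eta$, the adversary increases $\ell_j$ by one and sets $\omega_{j\ell_j}=\eta$. The new bracket is $k-u_{\ell_j}\ge1$, so the point is now settled with positive sign. Queries of agent $2$ are treated with the signs reversed, using $\omega_{j\ell_j}=-\eta$. As soon as a counter $\ell_j$ reaches $h$, the adversary also sets $\omega_{j,h+1}=1_{2k}$ and $\ell_j=h+1$, which settles the whole group.

Suppose that fewer than $Bh$ queries have been answered. Then some group $j$ has $\ell_j<h$. Set all the remaining vectors $\omega$ to zero. Since $\binom{2k}{k}\ge2^k\ge M\ge h+1$, at least two patterns have not been used in this group. Such a pattern $\eta$ satisfies $|\omega_{j\ell}^\top\eta|\le k-1$ for all $\ell$. Choosing $u_\ell=\omega_{j\ell}^\top\eta$ then gives a zero of $\phi$ in $X$. We obtain two distinct zeros $y'$ and $y''$.

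For $\bar y\in\{y',y''\}$, apply Lemma~\ref{lem:embed} with $\psi_1=\phi-\delta\dist(\cdot,\bar y)$ and $\psi_2=-\phi$. For small $\delta>0$,
\[
Y_1=\{y\in X\mid\phi>0\}\cup\{\bar y\},\quad Y_2=\{y\in X\mid\phi\le0\}.
\]
Both instances are consistent with all the answers given, and their unique feasible assignments differ. An algorithm that never makes $Bh$ calls against the adversary therefore fails on one of them. If it does make $Bh$ calls, we stop the adversary just before the last of these and obtain a feasible instance on which all $Bh$ calls are made.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:bp}}
Consider tasks $1,2,3$ and two agents of capacity $2$. The first has weights $(1,1,2)$ and rewards $(1,2,2)$. The second has weights $(2,1,1)$ and rewards $(2,2,1)$. Take $r$ copies, in which tasks of other copies have weight $3$ and reward $0$. Add one spare agent with zero data, which can take any set of tasks.

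Within a copy, the only admissible bundles of reward above $2$ are $\{1,2\}$ for the first agent and $\{2,3\}$ for the second. Each has reward $3$ and leaves at most $1$ to the other agent. The optimum of a copy is therefore $4$. It is attained by the three pairs
\[
(\{1,2\},\{3\}),\qquad(\{1\},\{2,3\}),\qquad(\{3\},\{1\}),
\]
where in the last case task $2$ goes to the spare agent. The relaxation attains $5$ by giving weight $1/2$ to $\{1,2\}$ and $\{3\}$ for the first agent, and to $\{2,3\}$ and $\{1\}$ for the second.

Choosing one of the three pairs in each copy gives $3^r$ optimal assignments, and each of them satisfies the branching constraints of some leaf. Suppose that those in one leaf exhibit all three pairs in some copy. None of the six variables of the two agents on this copy is constant over the three pairs, so none is fixed at the leaf. Any other variable of these three tasks that is fixed has value $0$. Take one of the optimal assignments of the leaf and replace its part in this copy by the fractional solution. The result is feasible for the relaxation of the leaf and has value $4r+1$. This exceeds the value of every feasible assignment, so the node could not have been closed. Hence each leaf contains at most $2^r$ of the $3^r$ assignments.\hfill$\blacksquare$

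\begin{thebibliography}{99}
\bibitem{oncan} T. \"Oncan, ``A survey of the generalized assignment problem and its applications,'' \emph{INFOR}, vol.~45, no.~3, 2007.
\bibitem{luo} L. Luo, N. Chakraborty, and K. Sycara, ``Distributed algorithm design for multi-robot generalized task assignment problem,'' in \emph{Proc. IEEE/RSJ IROS}, 2013.
\bibitem{savelsbergh} M. Savelsbergh, ``A branch-and-price algorithm for the generalized assignment problem,'' \emph{Oper. Res.}, vol.~45, no.~6, 1997.
\bibitem{barnhart} C. Barnhart, E. L. Johnson, G. L. Nemhauser, M. W. P. Savelsbergh, and P. H. Vance, ``Branch-and-price: Column generation for solving huge integer programs,'' \emph{Oper. Res.}, vol.~46, no.~3, 1998.
\bibitem{burger} M. B\"urger, G. Notarstefano, F. Bullo, and F. Allg\"ower, ``A distributed simplex algorithm for degenerate linear programs and multi-agent assignments,'' \emph{Automatica}, vol.~48, no.~9, 2012.
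\bibitem{chopra} S. Chopra, G. Notarstefano, M. Rice, and M. Egerstedt, ``A distributed version of the Hungarian method for multirobot assignment,'' \emph{IEEE Trans. Robot.}, vol.~33, no.~4, 2017.
\bibitem{choi} H.-L. Choi, L. Brunet, and J. P. How, ``Consensus-based decentralized auctions for robust task allocation,'' \emph{IEEE Trans. Robot.}, vol.~25, no.~4, 2009.
\bibitem{falsone} A. Falsone, K. Margellos, and M. Prandini, ``A decentralized approach to multi-agent MILPs: Finite-time feasibility and performance guarantees,'' arXiv:1706.08788.
\bibitem{camisa} A. Camisa, I. Notarnicola, and G. Notarstefano, ``Distributed primal decomposition for large-scale MILPs,'' arXiv:2010.14446.
\bibitem{dicut} A. Testa, A. Rucco, and G. Notarstefano, ``Distributed mixed-integer linear programming via cut generation and constraint exchange,'' arXiv:1804.03391.
\bibitem{tn} A. Testa and G. Notarstefano, ``Generalized assignment for multi-robot systems via distributed branch-and-price,'' \emph{IEEE Trans. Robot.}, vol.~38, no.~3, 2022. arXiv:2004.11857.
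\bibitem{klein} P. Klein and N. E. Young, ``On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms,'' arXiv:cs/0205046.
\bibitem{nisansegal} N. Nisan and I. Segal, ``The communication requirements of efficient allocations and supporting prices,'' \emph{J. Econ. Theory}, vol.~129, no.~1, 2006.
\bibitem{blum} A. Blum, J. Jackson, T. Sandholm, and M. Zinkevich, ``Preference elicitation and query learning,'' \emph{J. Mach. Learn. Res.}, vol.~5, pp.~649--667, 2004.
\bibitem{lahaie} S. Lahaie and D. C. Parkes, ``Applying learning algorithms to preference elicitation,'' in \emph{Proc. ACM EC}, 2004, pp.~180--188.
\bibitem{messana} R. Messana, R. Chen, A. Lodi, and A. Ceselli, ``Solving 0-1 integer programs with unknown knapsack constraints using membership oracles,'' arXiv:2405.14090.
\bibitem{maass} W. Maass and G. Tur\'an, ``How fast can a threshold gate learn?'' in \emph{Computational Learning Theory and Natural Learning Systems}, vol.~1. MIT Press, 1994.
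\bibitem{boyd} E. A. Boyd, ``Fenchel cutting planes for integer programs,'' \emph{Oper. Res.}, vol.~42, no.~1, 1994.
\bibitem{hw} D. Haussler and E. Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, 1987.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, no.~4, 1989.
\bibitem{clarkson} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, no.~2, 1995.
\bibitem{kane} D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff, ``On communication complexity of classification problems,'' arXiv:1711.05893.
\bibitem{dey} S. S. Dey, Y. Dubey, and M. Molinaro, ``Lower bounds on the size of general branch-and-bound trees,'' arXiv:2103.09807.
\bibitem{feige} U. Feige and J. Vondr\'ak, ``Approximation algorithms for allocation problems: Improving the factor of $1-1/e$,'' in \emph{Proc. IEEE FOCS}, 2006.
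\bibitem{grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\bibitem{svv} D. \v{S}tefankovi\v{c}, S. Vempala, and E. Vigoda, ``A deterministic polynomial-time approximation scheme for counting knapsack solutions,'' \emph{SIAM J. Comput.}, vol.~41, no.~2, 2012.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NIPS}, 2015.
\end{thebibliography}

\end{document}
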